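# The Price of the Capture Property: MM Algorithms on Quadratic Programs with One or Two Negative Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

A Majorize-Minimize (MM) algorithm with connected (e.g., convex) tangent majorants never leaves the basin of its initial point. Jacobson and Fessler, who proved this *capture property*, recommended it for local searches and knew of no systematic use of its absence. We determine the worst-case computational price of capture for quadratic costs on a cube, with the coefficients and the stationarity tolerance written in binary.

If the Hessian has one negative eigenvalue, finding an approximately stationary point in the basin of a given point is NP-hard, and can be done in polynomial time with an NP oracle. Yet an MM algorithm that gives up capture finds an approximately stationary point in polynomial time. On an explicit family of problems on polytopes in $\mathbb R^p$, this algorithm takes $O(p)$ iterations, while every MM algorithm with convex majorants takes $2^{\Omega(p)}$. With two negative eigenvalues, the basin problem is PSPACE-complete. It stays PSPACE-hard when the initial level set contains only two stationary points, both known.

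The hardness results rest on an encoding theorem: for fixed $k$, quadratic programs with at most $k$ negative eigenvalues can imitate any efficiently computable function of $k$ variables with a Lipschitz gradient. It also follows that, with two negative eigenvalues, finding any approximately stationary point is CLS-complete.

## 1 Introduction

We consider Majorize-Minimize (MM) algorithms for problems of the form

$$\text{min. }\ \Phi(\theta)=\tfrac12\langle\theta,H\theta\rangle+\langle b,\theta\rangle+\text{const}\quad\text{s.t.}\quad\theta\in\Theta, \tag{1.1}$$

where $\Theta\subset\mathbb R^p$ is a polytope, usually the cube $[0,1]^p$. We call the number of negative eigenvalues of $H$ the *index* of the problem. An MM iteration replaces $\Phi$ by a function that lies above it and touches it at the current iterate, and then minimizes that function.

Jacobson and Fessler [11, Section 5] showed that, if these majorants have path-connected level sets, the iterates remain in the basin where they start. This suits the usual way of attacking a non-convex reconstruction problem, which is to guess an approximate solution and descend to the bottom of its basin. They also noted that capture can be a hazard, and suggested non-connected majorants as an alternative. However, they knew of no case in which the lack of capture had been exploited by design.

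Their discussion leaves two questions. How hard is the task that a capturing algorithm performs? Can non-connected majorants do something that no convex design can do? We answer both for (1.1). On the cube, with a stationarity tolerance given in binary, the classification is as follows.

| Index at most | Some stationary point | A stationary point in a given basin |
|---|---|---|
| $0$ | polynomial time [16] | polynomial time [16] |
| $1$ | polynomial time (Theorem 4.1) | NP-hard; polynomial time with an NP oracle (Theorem 6.1) |
| $k\ge2$ | CLS-complete (Corollary 5.3) | PSPACE-complete (Theorem 6.3) |

The decision version of global quadratic minimization lies in NP [22]. Hence, from index two onward, searching a given basin is harder than minimizing globally, unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$. We also prove a separation that needs no complexity hypothesis. On some problems of index one with a single stationary point, every MM algorithm with convex majorants needs exponentially many iterations merely to halve its cost error (Theorem 4.2).

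Several lines of earlier work are close to ours. Pardalos and Vavasis [18] proved that *global* minimization is NP-hard at index one. Fearnley, Goldberg, Hollender and Savani proved that finding a stationary point is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, first for smooth functions of two variables [6] and then for quadratics on a box, with no bound on the index [7]. Second-order stationarity is treated in [15]. None of these problems refers to an initial basin.

It is also a familiar phenomenon that following a prescribed search rule can be PSPACE-hard. Examples include discrete local search [17], homotopy methods [8, 9] and online gradient descent [5]. Connectivity of Boolean solution sets is PSPACE-hard as well [10]. Our result prescribes no search rule, and concerns a continuous quadratic problem that is convex in all but two directions. Finally, the nearest relative of Theorem 4.2 is the lower bound of Bach, Disser, Huiberts and Mosis [2] for the active-set method under all pivot rules. Theorem 4.2 covers every polygonal path in the initial level set.

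Section 2 formalizes capture, and Section 3 collects preliminaries. Section 4 separates convex from non-connected majorants. Section 5 proves the encoding theorem, which Section 6 applies to the basin problem.

## 2 Mathematical Description of MM Algorithms and of Capture

A *tangent majorant* at $\theta^i$ is a function $\phi^i$ on a convex set $D^i$, with $\theta^i\in D^i\subset\Theta$, such that
$$\phi^i\ge\Phi\ \text{ on }D^i,\qquad\phi^i(\theta^i)=\Phi(\theta^i).$$
An *MM sequence* satisfies $\theta^{i+1}\in D^i$ and $\phi^i(\theta^{i+1})\le\phi^i(\theta^i)$. The majorants may depend on the iteration in any way. This definition includes inexact minimization, and also block alternation, where $D^i$ fixes some coordinates. A majorant is *connected* if its level sets $\{\phi^i\le\lambda\}$ are path-connected.

In the terminology of [11], a point $\theta^0\in G\subset\Theta$ is *well-contained* in the *generalized capture basin* $G$ if $\Phi>\Phi(\theta^0)$ on $\mathrm{cl}(G)\cap\mathrm{cl}(\Theta\setminus G)$. The capture property says that the iterates stay in every such $G$. We define the *basin* $B(\theta^0)$ to be the connected component of
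$$\mathcal L(\theta^0)=\{\theta\in\Theta:\Phi(\theta)\le\Phi(\theta^0)\}$$
that contains $\theta^0$.

**Lemma 2.1 (Capture is confinement to the basin)** *For problem* (1.1)*, the following hold.*

*(a) $B(\theta^0)$ is the intersection of all generalized capture basins in which $\theta^0$ is well-contained.*

*(b) An MM sequence with connected majorants stays in $B(\theta^0)$. If the majorants are convex, so do the segments $[\theta^i,\theta^{i+1}]$.*

*(c) $B(\theta^0)$ contains a stationary point.*

*Proof.* (a) A connected set that meets both $G$ and $\Theta\setminus G$ meets their common boundary. Hence $B(\theta^0)\subset G$ whenever $\theta^0$ is well-contained in $G$. Conversely, the compact semialgebraic set $\mathcal L(\theta^0)$ has finitely many components. For all small $r>0$, the point $\theta^0$ is therefore well-contained in $\{\theta\in\Theta:\operatorname{dist}(\theta,B(\theta^0))\le r\}$.

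(b) This is the argument of [11]. There is a path from $\theta^i$ to $\theta^{i+1}$ on which $\Phi\le\phi^i\le\Phi(\theta^i)$. For convex $\phi^i$, the segment is such a path.

(c) Minimize $\Phi$ over $B(\theta^0)$. A feasible descent segment from the minimizer would lie in $B(\theta^0)$, which is impossible. □

We call $\theta\in\Theta$ *$\varepsilon$-stationary* if
$$\operatorname{gap}(\theta):=\max_{\xi\in\Theta}\langle\nabla\Phi(\theta),\theta-\xi\rangle\le\varepsilon .$$
In the following two problems, $\Theta=[0,1]^p$, the index is at most $k$, and all data are rational numbers written in binary.

- $\mathrm{STAT}_k$: given $\Phi$ and $\varepsilon>0$, find an $\varepsilon$-stationary point.
- $\mathrm{BASIN}_k$: given also $\theta^0\in\Theta$, find an $\varepsilon$-stationary point in $B(\theta^0)$.

Rescaling and translating coordinates preserves the index, the gap and the basins. We may therefore construct instances on any rational box. We call a search problem PSPACE-complete if it is PSPACE-hard and solvable in polynomial space.

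## 3 Mathematical Preliminaries

### 3.1 Background

We write $\mathbf 1$ for the all-ones vector and $e_j$ for a coordinate vector. The following known facts will be used.

**(B1)** Rational convex quadratic programs can be solved exactly in polynomial time [16]. Each vertex of a rational polytope has a common denominator of polynomial length. If $R=\{w\in[0,1]^q:Aw=d\}$ is non-empty, then $\operatorname{dist}(w,R)\le C\|Aw-d\|$ on $[0,1]^q$, with $C$ of polynomial length. Bounds for these numbers can be computed in polynomial time [19, Chapter 10].

**(B2)** The convex hull of finitely many affine images of polytopes is an affine image of a polytope. The latter can be written down in time polynomial in their total size [3].

**(B3)** A polynomial-time algorithm on inputs of a given length can be converted in polynomial time into a circuit of NAND gates. Deciding the truth of a quantified Boolean formula is PSPACE-complete [20].

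**(B4)** Suppose $f$ and $\nabla f$ are given by arithmetic circuits that can be evaluated in polynomial time, and are promised to be consistent and $L$-Lipschitz for a given $L$. Finding an $\varepsilon$-stationary point of $f$ on $[0,1]^p$ is in CLS, and is CLS-hard already for $p=2$ [6].

The stopping test in [6] requires $\partial_jf(x)\le\varepsilon$ when $x_j>0$, and $\partial_jf(x)\ge-\varepsilon$ when $x_j<1$. It is interchangeable with ours. It implies a gap of at most $p\varepsilon$. Conversely, suppose the gap is at most $h^2<1/4$, and round each coordinate within $h$ of an endpoint to that endpoint. The result passes their test with tolerance $(1+L\sqrt p)h$.

### 3.2 Two Lemmas on Parabolas

Let $P$ be the piecewise linear function that interpolates $s^2$ at the integers. If $(\lambda_m)$ is a finitely supported probability distribution on $\mathbb Z$ with mean $s$, and $z=\lfloor s\rfloor$, then

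$$\sum_m\lambda_mm^2-P(s)=\sum_m\lambda_m(m-z)(m-z-1)\ge0. \tag{3.1}$$

Equality holds exactly when the distribution is supported on $\{z,z+1\}$.

The first lemma describes a Klee–Minty cube [13] whose vertices project onto a parabola. It is an instance of the reflection technique of [12]. Parabolas play a related role in [2, 18]. Put
$$K_n=\{v\in\mathbb R^n:0\le v_j\le\bar v_j\ \ \forall j\},\qquad\bar v_j=2^j-1-2\sum_{i<j}v_i,$$
$$\sigma(v)=\sum_jv_j,\qquad\kappa(v)=\sum_j(2^j-1)v_j .$$

**Lemma 3.1 (A cube above a parabola)** *On $K_n$ one has $\bar v_j\ge1$. There is one vertex for each string $b\in\{0,1\}^n$, given by $v_j=b_j\bar v_j$. The vertices can be labeled $v[0],\dots,v[2^n-1]$ so that*
$$\sigma(v[m])=m,\qquad\kappa(v[m])=m^2 .$$
*The first coordinate of $v[m]$ is $1$ if $m\equiv1,2\pmod4$, and $0$ otherwise.*

*Proof.* Let $s_j=v_1+\dots+v_j$. The constraints give $s_j\le2^j-1$, and so $\bar v_j\ge1$. The description of the vertices follows by induction on $n$.

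At a vertex, $s_j$ equals $s_{j-1}$ or $2^j-1-s_{j-1}$. Thus $s_n$ takes each value in $\{0,\dots,2^n-1\}$ exactly once. In either case $s_j^2-s_{j-1}^2=(2^j-1)v_j$, and summing gives $\kappa=\sigma^2$. For $j\ge2$, the reflection $s\mapsto2^j-1-s$ preserves the set of residues $\{1,2\}$ modulo $4$. This proves the last assertion. □

The difference between $P$ and the parabola has a ripple at every integer, and these ripples would create unwanted stationary points. The second lemma removes them. After smoothing, the ripples of two shifted copies cancel exactly, and only a perturbation placed on the grid points survives.

Let $Z=\{0,\dots,N\}^k$ with $N\ge7$. Let $c:Z\to\mathbb R$ and $\delta>0$ satisfy $\delta|c|\le1/4$. Let $E$ be the largest convex function on $[0,N]^k$ such that

$$E(z)\le\|z\|^2+\delta c(z)\qquad\forall z\in Z. \tag{3.2}$$

For $\tau\in\mathbb R^k$, define

$$M(\tau)=\min_s\{E(s)+\|\tau-s\|^2\},\qquad g(\tau)=M(\tau)+M(\tau+\mathbf 1)-\|\tau\|^2-\langle\mathbf 1,\tau\rangle. \tag{3.3}$$

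**Lemma 3.2 (Cancellation of ripples)** *The function $g$ is continuously differentiable, and $g+\|\cdot\|^2$ is convex. For $\tau\in[6,2N-6]^k$ and each $j$,*
$$\delta c^-\le\partial_jg(\tau)\le\delta c^+ .$$
*Here $c^-$ and $c^+$ are the least and greatest differences $c(z+e_j)-c(z)$ over pairs $z,z+e_j\in Z$ within sup-distance $3$ of $\tau/2$.*

*Proof.* The function $M$ is a Moreau envelope, so it is convex and continuously differentiable. This gives the first assertion.

Let $s$ attain $M(\tau)$. Then $u=\nabla M(\tau)=2(\tau-s)$ is a subgradient of $E$ at $s$. Hence $s$ is a convex combination of grid points that minimize $\|z\|^2+\delta c(z)-\langle u,z\rangle$. Comparing such a point with its neighbors gives

$$\begin{aligned}u_j&\le2z_j+1+\delta\,[c(z+e_j)-c(z)]&&\text{if }z_j<N,\\ u_j&\ge2z_j-1+\delta\,[c(z)-c(z-e_j)]&&\text{if }z_j>0.\end{aligned}\tag{3.4}$$

The terms containing $\delta$ have magnitude at most $1/2$. Two minimizing grid points therefore differ by at most $1$ in each coordinate, and so $|z_j-s_j|\le1$. Substituting into $\tau_j=s_j+u_j/2$ gives $|z_j-\tau_j/2|\le1$. In particular, $0<z_j<N$. The same reasoning applies at $\tau+\mathbf 1$, with $s',u'$ in place of $s,u$.

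Now fix $j$ and drop it from the notation. We have
$$\tau=s+u/2,\qquad\tau+1=s'+u'/2,\qquad\partial_jg=u+u'-2\tau-1=\tfrac12(u+u')-s-s'.$$
Put $A=(u-\delta c^+-1)/2$ and $A'=(u'-\delta c^+-1)/2$. Since grid points are integral, (3.4) gives $s\ge\lceil A\rceil$ and $s'\ge\lceil A'\rceil$. Also $s'+A'=s+A+1$.

If $\partial_jg>\delta c^+$, then $A+A'+1>s+s'$. Together with the last equality, this yields $s<A'$ and $s'<A+1$. Thus
$$A\le\lceil A\rceil\le s<A'\le\lceil A'\rceil\le s'<A+1 .$$
This places two distinct integers in $[A,A+1)$, a contradiction.

For the lower bound, put $A=(u-\delta c^-+1)/2$ and $A'=(u'-\delta c^-+1)/2$ instead. If $\partial_jg<\delta c^-$, the same steps give
$$A'-1<s\le\lfloor A\rfloor\le A<s'\le\lfloor A'\rfloor\le A',$$
which is again impossible. □

## 4 Non-Connected versus Convex Tangent Majorants

At index at most one, symmetric Gaussian elimination produces a linear form $\alpha(\theta)=\langle a,\theta\rangle$ and a number $\rho>0$ such that $\Phi+\rho\alpha^2$ is convex. For each real $s$, the function
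$$U(\theta;s)=\Phi(\theta)+\rho\,(\alpha(\theta)-s)^2$$
is then convex and majorizes $\Phi$. The choice $s=\alpha(\theta^i)$ is the majorant of the concave-convex procedure [23]. Searching over such a scalar is classical [14]. We build the search into the majorant by adding a second well.

Call $(l,r)$ a *bracket* for $\theta$ if $l<\alpha(\theta)<r$ and $\Phi(\xi)\ge\Phi(\theta)$ for all $\xi\in\Theta$ with $\alpha(\xi)\in\{l,r\}$. Any bounded open interval containing $\alpha(\Theta)$ is a bracket. Given $\theta^i$ and a bracket $(l_i,r_i)$ with midpoint $s_i$, let $\theta^{i+1}$ minimize

$$\phi^i=\min\{U(\cdot\,;\alpha(\theta^i)),\,U(\cdot\,;s_i)\}\quad\text{over}\quad D^i=\{\theta\in\Theta:l_i\le\alpha(\theta)\le r_i\}. \tag{4.1}$$

This is a piecewise smooth tangent majorant, and it need not be connected. Minimizing it takes two convex quadratic programs. The iteration ends in the first of the following ways that applies.

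- If $\Phi(\theta^{i+1})=\Phi(\theta^i)$, return $\theta^i$.
- If $\alpha(\theta^{i+1})=s_i$, return $\theta^{i+1}$.
- Otherwise, let $(l_{i+1},r_{i+1})$ be the half of $(l_i,r_i)$ that contains $\alpha(\theta^{i+1})$.

**Theorem 4.1 (A polynomial MM algorithm without capture)** *Suppose* (1.1) *has index at most one, and let $\Delta$ be the length of $\alpha(\Theta)$. The algorithm is well-defined, and any point it returns is stationary. As long as it continues,*
$$\operatorname{gap}(\theta^{i+1})\le2\rho\Delta\,(r_0-l_0)\,2^{-i}.$$
*For rational data, it finds an $\varepsilon$-stationary point of cost at most $\Phi(\theta^0)$ in polynomial time.*

*Proof.* Suppose $\Phi(\theta^{i+1})=\Phi(\theta^i)$. Then $\theta^i$ minimizes $\phi^i$, and hence $U(\cdot\,;\alpha(\theta^i))$, over $D^i$. The constraints on $\alpha$ are inactive at $\theta^i$, so $\theta^i$ is stationary.

Otherwise the cost decreases strictly, and the bracket property forces $l_i<\alpha(\theta^{i+1})<r_i$. Choose $s\in\{\alpha(\theta^i),s_i\}$ with $\phi^i(\theta^{i+1})=U(\theta^{i+1};s)$. Then $\theta^{i+1}$ minimizes $U(\cdot\,;s)$ over $D^i$, with the constraints on $\alpha$ inactive. Its first order condition gives
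$$\operatorname{gap}(\theta^{i+1})\le2\rho\Delta\,|\alpha(\theta^{i+1})-s|\le2\rho\Delta\,(r_i-l_i).$$
If $\alpha(\theta^{i+1})=s_i$, we may choose $s=s_i$, and the gap is zero. If not, note that $\Phi(\theta^{i+1})\le U(\xi;s_i)=\Phi(\xi)$ for every feasible $\xi$ with $\alpha(\xi)=s_i$. The selected half is therefore a bracket.

It remains to control the size of the numbers. We can take $\theta^{i+1}$ from a basic solution of the linear optimality system of its convex program, with the active set fixed. Apart from the choice of active set, only the right-hand side of this system depends on $i$, and it is affine in $\alpha(\theta^i),l_i,r_i$. By Cramer's rule, the common denominator of $\theta^i,l_i,r_i$ gains a fixed polynomial number of bits per iteration. □

No choice of convex majorants can match this, even if the designer has unlimited computing power.

**Theorem 4.2 (Exponential lower bound for all convex majorants)** *For each $n\ge3$ there are a problem* (1.1) *of index one on a polytope in $\mathbb R^{2n+1}$, a point $\theta^0$ and a tolerance $\varepsilon>0$, all specified by numbers of $O(n)$ bits, with the following properties.*

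*(a) The global minimizer $\theta^*$ is the only stationary point.*

*(b) For every MM sequence from $\theta^0$ with convex majorants, and every $i\le2^{n-3}$, the point $\theta^i$ is not $\varepsilon$-stationary, and*
$$\Phi(\theta^i)-\Phi(\theta^*)\ge\tfrac12\,[\Phi(\theta^0)-\Phi(\theta^*)].$$

*(c) Algorithm* (4.1) *reaches an $\varepsilon$-stationary point in $O(n)$ iterations.*

*Proof.* Put $\nu=2^n-1$, $\delta=1/(20\nu)$ and $\varepsilon=\delta^2/16$. On $\Theta=[0,2\nu-1]\times K_n\times K_n$, let $\Phi=\Psi-\delta\tau$, where
$$\Psi(\tau,v,v')=\kappa(v)+(\tau-\sigma(v))^2+\kappa(v')+(\tau+1-\sigma(v'))^2-\tau^2-\tau-\tfrac34 .$$
The function $\Phi+\tau^2$ is convex, while $\Phi$ has negative curvature when $\tau,\sigma(v),\sigma(v')$ change at equal rates. So the index is one. Theorem 4.1, with the bracket $(-1,2\nu)$, gives (c).

Let $M_0(\tau)=\min_{s\in\mathbb R}\{P(s)+(\tau-s)^2\}$. For integers $z$, direct calculation gives
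$$M_0(\tau)=\begin{cases}\frac12\tau^2+\frac12(\tau-2z)^2,&|\tau-2z|\le\frac12,\\[2pt] \frac12\tau^2+\frac14-\frac12(\tau-2z-1)^2,&|\tau-2z-1|\le\frac12.\end{cases}$$
The minimizers are $s=z$ and $s=\tau-z-\frac12$, respectively. Hence $M_0(\tau)+M_0(\tau+1)=\tau^2+\tau+\frac34$, and

$$\Psi=\big[\kappa(v)+(\tau-\sigma(v))^2-M_0(\tau)\big]+\big[\kappa(v')+(\tau+1-\sigma(v'))^2-M_0(\tau+1)\big]. \tag{4.2}$$

By (3.1) and Lemma 3.1, both terms are non-negative for all real $\tau$. For each feasible $\tau$, exactly one pair $(v,v')$ makes them vanish. Let $\theta^0$ be the resulting point at $\tau=0$.

Suppose $\operatorname{gap}(\theta)\le\varepsilon$. Convexity in $(v,v')$ gives $\Psi(\theta)\le\operatorname{gap}(\theta)$. As a function of $\tau$, $\Psi$ is a non-negative monic quadratic, so $|\partial_\tau\Psi|\le2\sqrt\Psi\le\delta/2$. Thus $\partial_\tau\Phi\le-\delta/2$, and

$$2\nu-1-\tau\le2\operatorname{gap}(\theta)/\delta<1. \tag{4.3}$$

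A stationary point therefore has $\tau=2\nu-1$ and $\Psi=0$. This proves (a).

On $\mathcal L(\theta^0)$ we have $\Psi\le\delta\tau<1/10$. Take a point of this set with $\tau=2z$ an even integer, and write $v=\sum_m\lambda_mv[m]$ as a convex combination. The first term of (4.2) equals
$$\sum_m\lambda_m(m-z)^2+(\sigma(v)-z)^2 .$$
So $\lambda_z>9/10$, and $v_1$ is within $1/10$ of the first coordinate of $v[z]$.

These first coordinates follow the pattern $0,1,1,0,0,1,1,0,\dots$, whose second differences are all $\pm1$. Along a segment on which $\tau$ varies, however, $v_1$ is affine in $\tau$. No segment in $\mathcal L(\theta^0)$ can therefore span three consecutive even values of $\tau$. By Lemma 2.1(b), each iteration changes $\tau$ by less than $6$.

For $i\le2^{n-3}$, it follows that $\tau^i\le(2\nu-1)/2$. Part (b) now follows from (4.3), from $\Phi\ge-\delta\tau$, and from $\Phi(\theta^*)=-\delta(2\nu-1)$. □

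## 5 Quadratic Programs That Imitate a Given Function

Theorem 4.2 uses straight segments, so it does not cover all connected majorants. To treat every capturing algorithm, we show that the linear tilt $-\delta\tau$ can be replaced by an essentially arbitrary function. Throughout this section, $k$ is fixed.

The first step is a small linear program for the envelope $E$. Linear inequalities can simulate a circuit on Boolean inputs [21], but they give wrong outputs on fractional inputs. We keep those outputs off the envelope by treating each parity class of grid points separately.

**Lemma 5.1 (An exact linear program for the envelope)** *Let $N=2^{n+1}-1$, and let $c:Z\to\mathbb Q$ be computed in fixed-point binary by a given Boolean circuit. In polynomial time one can find $\delta>0$ with $\delta|c|\le1/4$, a polytope $R$, and affine maps $\zeta:R\to[0,N]^k$ and $\ell:R\to\mathbb R$, such that the envelope in* (3.2) *is*
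$$E(s)=\min\{\ell(w):w\in R,\ \zeta(w)=s\}.$$

*Proof.* For each $\pi\in\{0,1\}^k$ we build a polytope $R_\pi$. Its first variables are $v^1,\dots,v^k\in K_n$. Put
$$\zeta_j=2\sigma(v^j)+\pi_j,\qquad y=\sum_j\big[4\kappa(v^j)+4\pi_j\sigma(v^j)+\pi_j\big].$$
As the $v^j$ range over vertices, $\zeta$ ranges over the points of $Z$ congruent to $\pi$ modulo $2$, and $y=\|\zeta\|^2$.

For each coordinate $v_i$ of each $v^j$, add a variable $b_i\in[0,1]$ with
$$b_i\le v_i,\qquad1-b_i\le\bar v_i-v_i .$$
At a vertex of $K_n$, the only solution is the bit string of that vertex.

Take a NAND circuit that computes $\zeta$ from these strings and then computes $c(\zeta)$. For a gate with inputs $a,a'$, add a variable $o\in[0,1]$ with
$$o\ge1-a,\qquad o\ge1-a',\qquad o\le2-a-a'.$$
Boolean inputs force the correct output. This completes $R_\pi$. Let $\gamma$ be the affine function of the output variables that reads off the answer, and choose $\Gamma\ge1$ bounding $|\gamma|$ on every $R_\pi$.

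Consider the excess $e=y-\sum_jP(\zeta_j)$. By (3.1), $e\ge0$ on $R_\pi$. A distribution on one parity class that is supported on two consecutive integers is a point mass. Hence $e=0$ only if all the $v^j$ are vertices, in which case $\gamma=c(\zeta)$.

Let $Q$ bound the common denominator of each vertex of each $R_\pi$. The linear pieces of $P$ have integer coefficients, so at a vertex of $R_\pi$ either $e=0$ or $e\ge1/Q$. Set
$$\delta=\frac1{4Q\Gamma},\qquad\ell=y+\delta\gamma .$$
If $e=0$, then $\ell=\|\zeta\|^2+\delta c(\zeta)\ge E(\zeta)$. If $e\ge1/Q$, then
$$\ell\ge\sum_jP(\zeta_j)+\delta\Gamma\ge E(\zeta).$$
The last inequality comes from averaging (3.2) over the corners of a unit cell containing $\zeta$.

Since $E$ is convex, $\ell\ge E(\zeta)$ holds on the convex hull of the images of all the $R_\pi$ under $(\zeta,\ell)$. This hull also contains $(z,\|z\|^2+\delta c(z))$ for every $z\in Z$. Its lower boundary is therefore the graph of $E$, and (B2) supplies $R$. □

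A *smooth family* is a collection of continuously differentiable functions $f:X\to\mathbb R$, each specified by a binary string, where $X\subset\mathbb R^k$ is a full-dimensional box with integer corners. We require that the following be computable from the string in polynomial time:

- the box $X$;
- a bound $\Lambda$ on $|f|$ and on the sup-norm Lipschitz constants of the partial derivatives of $f$;
- the value of $f$, assumed rational, at any given rational point.

**Theorem 5.2 (Encoding theorem)** *Fix $k$ and a smooth family. Given a member $f$ and a rational $\eta\in(0,1)$, one can compute in polynomial time a rational quadratic $\Phi(x,w)$ on a box $X\times[0,1]^q$, and a rational $\varepsilon\in(0,\eta]$, with the following properties.*

*(a) $\Phi$ is strictly convex in $w$, so its index is at most $k$. For rational $x$, the minimizer $w(x)$ of $\Phi(x,\cdot)$ can be computed in polynomial time.*

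*(b) If $w=w(x)$, or if $(x,w)$ is $\varepsilon$-stationary, then $\|\nabla_x\Phi(x,w)-\nabla f(x)\|_\infty\le\eta$.*

*(c) The function $F(x)=\Phi(x,w(x))$ satisfies $|(F-f)(x)-(F-f)(x')|\le\eta\|x-x'\|_1$.*

*Proof.* We may assume $X=[0,1]^k$, since scaling back to the original box can only decrease the gradient errors. Choose the least $N=2^{n+1}-1\ge7$ with $(6\Lambda+2)/N\le\eta/2$. Let $c(z)$ be $f(z/N)$, rounded in binary to within $N^{-2}$. By (B3), Lemma 5.1 applies.

After adding slack variables and rescaling, write
$$R\times R=\{w=(w_1,w_2)\in[0,1]^q:Aw=d\}.$$
Define
$$\Psi(\tau,w)=\ell(w_1)+\|\tau-\zeta(w_1)\|^2+\ell(w_2)+\|\tau+\mathbf 1-\zeta(w_2)\|^2-\|\tau\|^2-\langle\mathbf 1,\tau\rangle .$$
Its minimum over $R\times R$ is the function $g(\tau)$ of (3.3).

To remove the equality constraints, put $h=\eta\delta/(10N)$ and
$$\tilde\Psi=\Psi+\lambda\|Aw-d\|^2+\frac{h^2}q\|w\|^2,\qquad\lambda=\frac{(CL)^2}{4h^2}.$$
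Here $C$ is the constant in (B1), and $L$ is a Lipschitz constant for $\Psi$ in $w$ on $[0,2N]^k\times[0,1]^q$. On that set, with $r=\|Aw-d\|$,
$$\tilde\Psi\ge g-CLr+\lambda r^2\ge g-h^2 .$$
Also $\min_w\tilde\Psi\le g+h^2$.

Suppose $\tau\in[6,2N-6]^k$, and $w$ minimizes $\tilde\Psi(\tau,\cdot)$ to within $h^2$. The function $D=\tilde\Psi(\cdot,w)-g$ satisfies $D(\tau)\le2h^2$, and $D\ge-h^2$ on $[0,2N]^k$. By Lemma 3.2, $D-2\|\cdot\|^2$ is concave. Therefore
$$-h^2\le D(\tau\pm he_j)\le2h^2\pm h\,\partial_jD(\tau)+2h^2,$$
which gives

$$\|\nabla_\tau\tilde\Psi(\tau,w)-\nabla g(\tau)\|_\infty\le5h. \tag{5.1}$$

Finally, set
$$\tau(x)=6\cdot\mathbf 1+(2N-12)x,\qquad\omega=\frac N{\delta(2N-12)},$$
$$\Phi(x,w)=\omega\,\tilde\Psi(\tau(x),w),\qquad\varepsilon=\min\{\eta,\omega h^2\}.$$
All these numbers have polynomial length. The Hessian is positive definite on a subspace of codimension $k$. With (B1), this proves (a).

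In either case of (b), convexity in $w$ shows that $w$ minimizes $\tilde\Psi(\tau(x),\cdot)$ to within $h^2$. By (5.1), $\partial_{x_j}\Phi$ is within $\eta/2$ of $(N/\delta)\,\partial_jg(\tau(x))$. By Lemma 3.2, the latter lies between two numbers of the form $N[c(z+e_j)-c(z)]$, where $z/N$ and $(z+e_j)/N$ are within sup-distance $6/N$ of $x$. By the mean value theorem, each such number is within $(6\Lambda+2)/N\le\eta/2$ of $\partial_jf(x)$. This proves (b).

Since $w(x)$ is unique, Danskin's theorem gives $\nabla F(x)=\nabla_x\Phi(x,w(x))$. Part (c) follows from (b) by integration. □

A first consequence strengthens the hardness theorem of [7] to the smallest index that Theorem 4.1 leaves open.

**Corollary 5.3 (Stationary points at index two)** *For every $k\ge2$, $\mathrm{STAT}_k$ is CLS-complete.*

*Proof.* Membership is part of (B4). The hard instances of (B4) form a smooth family on $[0,1]^2$. By Theorem 5.2(b), an $\varepsilon$-stationary point $(x,w)$ of their encoding gives a point $x$ whose gap for $f$ is at most $\varepsilon+2\eta\le3\eta$. Take $\eta$ to be at most a third of the required tolerance. □

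## 6 The Complexity of Capture

By Theorem 5.2, it is now enough to design difficult functions of one and two variables. Let $S(r)$ equal $0$ for $r\le0$, $3r^2-2r^3$ on $[0,1]$, and $1$ for $r\ge1$. Then $0\le S'\le3/2$. Define a row of walls by
$$W(y)=S\big(6\operatorname{dist}(y,\mathbb Z)-1\big).$$
This function has a Lipschitz derivative. It vanishes within $1/6$ of the integers, and it equals $1$ exactly where $\operatorname{dist}(y,\mathbb Z)\ge1/3$.

### 6.1 One Negative Eigenvalue

**Theorem 6.1 (Capture at index one)** *$\mathrm{BASIN}_1$ is NP-hard. It can be solved in polynomial time with an NP oracle.*

*Proof.* Take a Boolean formula in $n$ variables. For $0\le m<2^n$, let $\chi(m)\in\{0,1\}$ be its value at the binary digits of $m$. Let $\chi(m)=1$ for $m\ge2^n$. The least $m^*$ with $\chi(m^*)=1$ reveals whether the formula is satisfiable. With $T=2^n+1$, put
$$f(t)=\chi(\lfloor t\rfloor)W(t)-\frac t{2T},\qquad0\le t\le T.$$
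These functions form a smooth family. Apply Theorem 5.2 with $\eta=1/(16T)$, and let $\theta^0=(0,w(0))$.

By part (c) of that theorem, $f(t)\le1/16$ on $\mathcal L(\theta^0)$. Since $f(m^*+\frac12)\ge\frac12$, the basin lies in $\{t<m^*+\frac12\}$. For $t\le m^*$ we have $f'(t)=-1/(2T)$ and $T-t\ge1$. By part (b), an $\varepsilon$-stationary point there would have gap at least $7/(16T)>\varepsilon$. Every solution therefore satisfies $\lfloor t\rfloor=m^*$. This proves NP-hardness.

For the upper bound, let $\alpha$ be as in Section 4, and define
$$G(s)=\min\{\Phi(\theta):\theta\in\Theta,\ \alpha(\theta)=s\},$$
with $G=\infty$ on empty slices. The cost is convex on each slice, so $G$ can be evaluated in polynomial time. The map $\alpha$ sends the compact set $\mathcal L(\theta^0)$ onto $J=\{s:G(s)\le\Phi(\theta^0)\}$ and has convex fibers. Hence $B(\theta^0)$ is the preimage in $\mathcal L(\theta^0)$ of one component of $J$.

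We next show that the components of $J$ are well separated. For a fixed active set, the optimality conditions on a slice define a rational polyhedron in $s$, $\theta$ and the multipliers. If it is non-empty, its projection on the $s$-axis is a compact interval. Above the endpoints lie solutions of polynomial size, and the segment joining them consists of slice minimizers. On that interval, $G$ is therefore a quadratic with coefficients of polynomial size. These intervals cover $\alpha(\Theta)$.

Every endpoint of a component of $J$ is thus a root of a non-zero integer polynomial of degree at most two and of polynomial size. By root separation, distinct components are more than $h$ apart, for a computable rational $h>0$ of polynomial length.

Consider the grid $\alpha(\theta^0)+h\mathbb Z$. By binary search with the NP oracle, find the grid points $l_0$ and $r_0$ outside $J$ that are nearest to $\alpha(\theta^0)$ on its left and right. By the choice of $h$, the set $J\cap[l_0,r_0]$ is the component of $\alpha(\theta^0)$. Moreover, $(l_0,r_0)$ is a bracket for $\theta^0$. Started with this bracket, algorithm (4.1) stays in $B(\theta^0)$, and Theorem 4.1 finishes the proof. □

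Thus, unless $\mathrm P=\mathrm{NP}$, no algorithm with the capture property achieves the running time of Theorem 4.1, whether or not it is an MM algorithm.

### 6.2 Two Negative Eigenvalues

Valleys in the plane can merge but cannot cross. We therefore evaluate a formula using only order-preserving maps. The idea is related to the simulation of formulas by narrow planar mazes [1, 4].

**Lemma 6.2 (Evaluation by monotone maps)** *Given a quantified Boolean formula in $n\ge1$ variables, put $Y=n+1$ and $L=2^{n+2}-3$. There are non-decreasing maps $\mu_0,\dots,\mu_{L-1}$ of $\{-Y,\dots,Y\}$ into itself, each fixing $\pm Y$, such that*
$$\mu_{L-1}\circ\dots\circ\mu_0(0)=\begin{cases}Y&\text{if the formula is true,}\\-Y&\text{otherwise.}\end{cases}$$
*The map $\mu_m$ can be computed from $m$ and the formula in polynomial time.*

*Proof.* Expand the formula as a complete binary tree of AND and OR nodes. Let $[a\to b]$ be the non-decreasing map that sends all integers between $a$ and $b$, inclusive, to $b$, and fixes the others.

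To each node of height $d$ we assign a list of maps, all fixing every $j$ with $|j|\ge d+1$. Applied in order, they will send $0$ to $d+1$ if the node is true, and to $-d-1$ if it is false. A leaf receives $[0\to1]$ or $[0\to-1]$. An AND node of height $d$ receives
$$(\text{list of first child}),\ \ [d\to0],\ \ (\text{list of second child}),\ \ [d\to d+1],\ \ [-d\to-d-1].$$
If the first child is false, the state remains $-d$ until the last map. If it is true, the state is reset to $0$ and the second child decides. An OR node uses $[-d\to0]$ in place of $[d\to0]$.

The lengths satisfy $L_0=1$ and $L_d=2L_{d-1}+3$. The $m$th map is found by descending the tree and evaluating at most one leaf. □

**Theorem 6.3 (Capture at index two)** *For every $k\ge2$, $\mathrm{BASIN}_k$ is PSPACE-complete. Moreover, from a quantified Boolean formula one can compute in polynomial time an instance of $\mathrm{BASIN}_2$, together with points $\theta^+$ and $\theta^-$, such that*

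*(a) $\theta^+$ and $\theta^-$ lie on opposite facets of the cube and are the only stationary points in $\mathcal L(\theta^0)$;*

*(b) of these two, $B(\theta^0)$ contains only $\theta^+$ if the formula is true, and only $\theta^-$ if it is false.*

*Proof.* We first give a polynomial-space algorithm, which works at any index. Let $\Gamma\ge1$ bound all first and second partial derivatives of $\Phi$ on the cube, and put $h=\varepsilon/(p\Gamma)$. If $\operatorname{gap}(\theta)>\varepsilon$, then
$$\partial_j\Phi(\theta)(\theta_j-e)>\varepsilon/p$$
for some $j$ and some $e\in\{0,1\}$. Hence $|\partial_j\Phi(\theta)|>\varepsilon/p$ and $|\theta_j-e|>h$. Moving $\theta_j$ a distance $h$ toward $e$ is feasible and decreases $\Phi$ along the whole step. Repeating this keeps the point in $B(\theta^0)\cap(\theta^0+h\mathbb Z^p)$. The process therefore terminates and uses polynomial space.

The reduction has four steps.

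*Step 1: a function of two variables.* Take the maps of Lemma 6.2. Extend $\mu_m$ to $[-Y,Y]$ by
$$\hat\mu_m(y)=\mu_m(j)+[\mu_m(j+1)-\mu_m(j)]\,S(3(y-j)-1),\qquad j\le y\le j+1,$$
and put
$$\psi_m(y)=\Big(1-\frac1{12Y}\Big)\hat\mu_m(y)+\frac y{12Y}.$$
Then $\psi_m$ fixes $\pm Y$, and $1/(12Y)\le\psi_m'\le9Y$. If $y$ is within $1/3$ of an integer $j$, then $\psi_m(y)$ is within $1/6$ of $\mu_m(j)$. Consequently,

$$W\circ\psi_m\le W. \tag{6.1}$$

Let $T=2L+1$ and $X=[0,T]\times[-Y,Y]$. On each strip $i\le t\le i+1$, write $s=S(t-i)$ and define
$$V(t,y)=\begin{cases}(1-s)W(y)+sW(\psi_m(y)),&i=2m<2L,\\ W\big((1-s)\psi_m(y)+sy\big),&i=2m+1<2L,\\ (1-s)W(y)+s\big[1-36(y-\tfrac12)^2\big],&i=2L.\end{cases}$$
Strips of the first kind lower walls, and those of the second kind slide the remaining walls into position. The last strip leaves a single wall at $y=\frac12$.

The pieces agree, with their gradients, on common edges. Their gradients have Lipschitz constants polynomial in $n$. Hence the functions
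$$f(t,y)=V(t,y)-\frac t{2T}$$
form a smooth family. Put $C=162Y^2$, apply Theorem 5.2 with $\eta=1/(8TCY)$, and define
$$\theta^0=\big((0,0),w(0,0)\big),\qquad\theta^\pm=\big((T,\pm Y),w(T,\pm Y)\big).$$
Since $f(0,0)=0$ and $\eta(T+Y)\le1/4$, Theorem 5.2(c) gives

$$f(t,y)\le\tfrac14\qquad\text{on }\mathcal L(\theta^0). \tag{6.2}$$

*Step 2: there is always a way forward.* We claim that each point of $X$ has a direction $(1,d)$ with

$$\partial_tV+d\,\partial_yV\le0,\qquad|d|\le C(Y-|y|). \tag{6.3}$$

On strips of the first and last kinds, take $d=0$. This works by (6.1) and because $1-36(y-\frac12)^2\le W(y)$. On strips of the second kind, take
$$d=-\frac{S'(t-i)\,(y-\psi_m(y))}{(1-s)\psi_m'(y)+s}.$$
The argument of $W$ has derivative zero in this direction. Also $|y-\psi_m(y)|\le9Y(Y-|y|)$, which gives the bound on $d$.

Let $\theta=((t,y),w)$ be $\varepsilon$-stationary. By Theorem 5.2(b), the derivative of $\Phi$ along $(1,d)$, with $w$ fixed, is at most
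$$-\frac1{2T}+\eta(1+CY)\le-\frac1{4T}.$$
By (6.3), the step $r(1,d)$ is feasible for $r=\min\{T-t,1/C\}$. Hence $r\le4T\operatorname{gap}(\theta)<1/C$, and so

$$T-t\le4T\operatorname{gap}(\theta)<1. \tag{6.4}$$

*Step 3: the stationary points.* By (6.4), a stationary point has $t=T$. By convexity it has $w=w(T,y)$. On this edge,
$$\nabla f=\big(-1/(2T),\,-72(y-\tfrac12)\big).$$
If $|y|<Y$, stationarity forces $|y-\frac12|\le\eta/72$. Then $f>1/4$, so by (6.2) the point lies outside $\mathcal L(\theta^0)$.

At $\theta^\pm$, both components of $\nabla_x\Phi$ have the signs of those of $\nabla f$, so these points are stationary. They lie in $\mathcal L(\theta^0)$ by Theorem 5.2(c), because $f(T,\pm Y)<-1/4$. After rescaling to the cube, this proves (a).

*Step 4: a dividing wall.* We construct, backward in $t$, a continuous curve $y=\beta(t)$ on which $V=1$. On the last strip, put $\beta=\frac12$.

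Suppose $\beta(2m+2)$ is defined and $W(\beta(2m+2))=1$. On $[2m+1,2m+2]$, let $\beta(t)$ be the unique solution $y$ of
$$(1-s)\psi_m(y)+sy=\beta(2m+2).$$
On $[2m,2m+1]$, keep $\beta$ constant. Then $\psi_m(\beta(2m))=\beta(2m+2)$, and (6.1) gives $W(\beta(2m))=1$. So $V=1$ along both pieces.

The point $\beta(2m+2)$ is at least $1/3$ from every integer, while $|\psi_m(j)-\mu_m(j)|\le1/6$. Hence, for integers $j$,
$$j>\beta(2m)\iff\psi_m(j)>\beta(2m+2)\iff\mu_m(j)>\beta(2m+2).$$
By Lemma 6.2, the starting point $(0,0)$ lies above the curve exactly when the formula is true.

On the curve, $f\ge1/2$. By (6.2), the projection of $B(\theta^0)$ onto $X$ therefore stays on one side of it. With Lemma 2.1(c), this proves (b). Finally, by (6.4), any $\varepsilon$-stationary point in the basin lies over the last strip. It has $y>\frac12$ exactly when the formula is true, which proves PSPACE-hardness. □

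**Corollary 6.4 (The limit does not depend on the design)** *On the instances of Theorem 6.3, consider any MM sequence from $\theta^0$ that uses connected majorants and has only stationary limit points. It converges to $\theta^+$ if the formula is true, and to $\theta^-$ otherwise.*

*Proof.* The sequence lies in the compact set $B(\theta^0)$, which contains exactly one stationary point. □

The corollary applies to all algorithms with connected majorants that are covered by Theorems 4.1 and 4.4 of [11]. One example is projected gradient descent with step size $1/\|H\|$. Note that global minimization of these instances is easy: one simply compares $\Phi(\theta^+)$ with $\Phi(\theta^-)$.

## 7 Conclusion

For quadratic costs on a cube, requiring capture turns a polynomial problem into an NP-hard one at index one, and a CLS-complete problem into a PSPACE-complete one at index two. At index one, the lack of capture can be exploited systematically. A majorant with two wells gives a polynomial MM algorithm, whereas on some polytopes every sequence of convex majorants is exponentially slow.

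These are worst-case results. The hard instances have exponentially large ratios between their coefficients and the tolerance. Large ratios are unavoidable, since the walk in the proof of Theorem 6.3 takes polynomially many steps when $\Gamma/\varepsilon$ is polynomially bounded. We make no claim about typical tomographic likelihoods. Whether majorants with a few wells give provable gains for those costs remains open.
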